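# The Absence of Period Doubling at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

When the learning rate $\eta$ becomes too large for every minimum, gradient descent is expected to settle on a period-two orbit. We show that overparameterization can remove this regime altogether. For a diagonal linear network with $n\ge2$ samples and $N\ge Cn$ random normalized features, with high probability every period-two orbit is unstable, simultaneously for all labels, all learning rates and all amplitudes. The argument starts from the flat directions that a transverse bifurcation analysis discards. An unused neuron is neutral at a minimum, but along an orbit it has an edge coupling of its own, whose signature tests every global minimizer at once. This yields an exact threshold. Stable minima are governed by a min–max of the curvature, whereas period-two orbits with no growing neuron exist precisely when the corresponding max–min exceeds $2/\eta$. Many features open a duality gap between the two values, and a curvature bound for stable orbits shows that none survives a large gap. For orbits of moderate loss, the conclusion extends to matrix sensing and, with sufficiently dense features, to every period from $2$ to $n$.

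## 1 Introduction

**Period doubling.** Gradient descent on neural networks typically runs with its *sharpness*, the largest Hessian eigenvalue, close to $2/\eta$ (Cohen et al., 2021). The simplest model of this Edge of Stability is a flip bifurcation. As $\eta$ grows, the flattest minimum is the last to lose stability, and a stable orbit of period two takes its place.

**Prior work.** Stable period-two orbits have been established for scalar and matrix factorizations (Chen and Bruna, 2023; Ghosh et al., 2025; Moon, 2026), and local criteria for their stability are known (Mulayoff and Stich, 2026; Gan, 2026). The most general convergence theorem we know is that of MacDonald and Vidal (2026). It covers overparameterized least squares near a manifold of flat minima, for $\eta$ slightly above the threshold, and its hypotheses include a simple top eigenvalue. Continuous-time models represent the oscillation either by one amplitude vector or by a covariance matrix (Cohen et al., 2025; Regis and Chewi, 2026). For diagonal linear networks, Nacson et al. (2022) studied the stable minima, and Even et al. (2023) found that large steps penalize the oscillating coordinates. These works do not decide whether a network trained on general data has a stable period-two orbit anywhere in parameter space.

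**The flat directions.** Litman (2026) identified fixed points and period-two orbits with the critical points of the *edge coupling*

$$
\mathcal A_\eta(w,w')=L(w)+L(w')-\frac1{2\eta}\|w-w'\|^2 .
$$

At a degenerate minimum he restricts it to the normal space. For two-layer linear networks he proves that the resulting normal form is independent of width, because added neurons contribute only flat directions. We ask: *are those directions still flat along the orbit, and what do they detect?*

They are generally not flat, and they detect the existence of flatter minima. Using a spare column as a global certificate is an idea from low-rank optimization (Burer and Monteiro, 2003; Journée et al., 2010; Haeffele and Vidal, 2017). We apply it to orbits, by means of the relation between stability and the inertia of the edge coupling found by Regis (2026).

**Contributions.** Section 2 shows that a stable orbit with a spare neuron forces every global minimizer to the edge along one common direction, up to an error proportional to the loss. Section 3 removes the error for diagonal networks and proves a converse. Section 4 contains the main result, Theorem 4.3: with enough random features, no learning rate admits a stable period-two orbit. These two sections need no assumption on the amplitude, the distance from a minimum, or the Hessian spectrum. Section 5 treats matrix sensing and longer periods. Complete proofs are in the appendices.

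## 2 The Edge Coupling of a Spare Neuron

Let $A_1,\dots,A_n$ be symmetric $p\times p$ matrices. Write $A(z)=\sum_iz_iA_i$ and $\|A\|=\max_{\|z\|=1}\|A(z)\|_{\rm op}$. All other unmarked norms are Euclidean or Frobenius. A *quadratic network* of width $h$ has weights $W\in\mathbb R^{p\times h}$, one column per neuron, and

$$
F(W)_i=\tfrac12\langle W,A_iW\rangle,\qquad r=F(W)-y,\qquad L(W)=\tfrac12\|r\|^2 .
$$

Gradient descent is the map $W\mapsto(I-\eta A(r))W$. The class contains two-layer linear networks, diagonal linear networks and matrix sensing.

We assume that the set $\mathcal M$ of solutions of $F(W)=y$, over all widths, is nonempty. The Jacobian $J_W$ of $F$ satisfies $J_W^\top z=A(z)W$, so the sharpness at $W\in\mathcal M$ is $\max_{\|z\|=1}\|A(z)W\|^2$. Define

$$
\Lambda_1=\inf_{W\in\mathcal M}\ \max_{\|z\|=1}\|A(z)W\|^2,
\qquad
\Lambda_2=\max_{\|z\|=1}\ \inf_{W\in\mathcal M}\|A(z)W\|^2 .
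$$

Thus $\Lambda_1$ is the least sharpness of a global minimizer, and $\Lambda_2\le\Lambda_1$.

A periodic orbit is *stable* if the Jacobian of its return map has spectral radius at most one, and *unstable* otherwise. Neutral multipliers therefore count as stable. For a period-two orbit $W\ne W'$ with residuals $r,r'$, we write

$$
W=m+a,\qquad W'=m-a,\qquad r=\bar r+\rho,\qquad r'=\bar r-\rho .
$$

Call the orbit *wide* if $\operatorname{rank}W<h$ or $h\ge p$. Appending one zero neuron makes any orbit wide.

An infinitesimal neuron sees the quadratic losses of $A(r)$ and $A(r')$ in turn. Its edge coupling is an instance of the two-loss coupling in Litman (2026, Appendix E):

$$
\tfrac12\langle x,A(r)x\rangle+\tfrac12\langle x',A(r')x'\rangle-\tfrac1{2\eta}\|x-x'\|^2 .
\tag{1}
$$

**Proposition 2.1 (Spare-neuron test).** *For a stable wide period-two orbit, put $\gamma=\max\{0,\lambda_{\max}(A(\bar r))\}$. If $\gamma<2/\eta$, then*

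$$
A(\bar r)+\frac{A(\rho)^2}{2/\eta-\gamma}\succeq0 .
\tag{2}
$$

*Proof sketch.* Stability allows (1) at most $p$ negative directions, and the antidiagonal supplies all of them. The Schur complement is therefore nonnegative. See Appendix A.

Inequality (2) holds for every possible neuron. In particular, it holds for the neurons of a minimizer far from the orbit.

**Theorem 2.2 (Forcing at every minimizer).** *Every stable wide period-two orbit satisfies*

$$
\Lambda_2\ \ge\ \frac2\eta-2\eta\|A\|^2\bigl(L(W)+L(W')\bigr).
$$

*Proof sketch.* Sum (2) over the neurons of a minimizer, and evaluate $\langle y,\bar r\rangle$ using criticality of $\mathcal A_\eta$. See Appendix A.

Litman's localization theorem bounds the sharpness at points on the segments between iterates. Theorem 2.2 bounds it on the whole solution set.

## 3 The Threshold for Period Two

A diagonal linear network has loss

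$$
L(u,v)=\tfrac12\|X(u\odot v)-y\|^2,
$$

where $X$ has nonzero columns $X_1,\dots,X_N\in\mathbb R^n$ and $y\in\operatorname{range}X$. Set $\theta_{\pm j}=(u_j\pm v_j)/\sqrt2$ and $X_{-j}=-X_j$. Unless indicated, $j$ ranges over $\pm1,\dots,\pm N$. This orthogonal change of variables gives a quadratic network with

$$
F(\theta)=\tfrac12\sum_j\theta_j^2X_j,\qquad A(z)=\operatorname{diag}\bigl(\langle X_j,z\rangle\bigr).
$$

Extra width changes nothing here, since each row of $W$ can be replaced by its norm. Hence

$$
\Lambda_1=\min_{X\beta=y}\max_{\|z\|=1}2\sum_{j=1}^N|\beta_j|\langle X_j,z\rangle^2,
\qquad
\Lambda_2=\max_{\|z\|=1}\min_{X\beta=y}2\sum_{j=1}^N|\beta_j|\langle X_j,z\rangle^2 .
$$

Along a period-two orbit, coordinate $j$ is multiplied in turn by

$$
\mu_j=1-\eta\langle X_j,r\rangle,\qquad \mu_j'=1-\eta\langle X_j,r'\rangle .
$$

Put $\tau_j=\mu_j\mu_j'$. If $j$ is *active*, meaning $\theta_j\ne0$, then $\tau_j=1$. Otherwise $\tau_j$ is an eigenvalue of the return Jacobian. Stability therefore requires $|\tau_j|\le1$ for every $j$.

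**Theorem 3.1 (Two thresholds).** *For every diagonal linear network and every $\eta>0$:*

*(i) A stable fixed point exists if and only if $\eta\Lambda_1\le2$.*

*(ii) A period-two orbit with $\tau_j\le1$ for all $j$ exists if and only if $\eta\Lambda_2>2$. In particular, all period-two orbits are unstable when $\eta\Lambda_2\le2$.*

*Proof sketch.* Part (i) is standard. In (ii), necessity follows as in Theorem 2.2, but now every error term has a favorable sign. For sufficiency, we maximize a dual of the edge coupling over the residual pairs under which no neuron grows. See Appendix A.

The constant is also sharp for stable orbits. For $L=\frac12(uv-1)^2$ we have $\Lambda_2=2$, and there is a stable period-two orbit for $1<\eta<\sqrt5-1$ (see Chen and Bruna, 2023; Moon, 2026).

**Corollary 3.2 (A window without convergence).** *For every $\eta>0$, the initializations that converge to an unstable fixed point or an unstable period-two orbit form a Lebesgue null set. If $\eta\Lambda_2\le2<\eta\Lambda_1$, the even iterates therefore fail to converge from almost every initialization.*

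*Proof sketch.* The update is a polynomial map whose Jacobian determinant is not identically zero. See Appendix A.

*Remark on the gap.* Both $F(W)$ and $J_WJ_W^\top$ are linear in $WW^\top$. The minimax theorem gives

$$
\Lambda_1=\max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma=1}\ \inf_{W\in\mathcal M}\operatorname{tr}\bigl(\Sigma J_WJ_W^\top\bigr),
$$

and $\Lambda_2$ is the same maximum over rank-one $\Sigma$. The matrix $\Sigma$ plays the part of the covariance in the central flow of Cohen et al. (2025). A period-two orbit can supply only rank one.

An optimal $\Sigma$ is supported on the top eigenspace of every flattest minimizer. So there is no gap if such a minimizer has a simple top eigenvalue.

There is also no gap in Litman's example $\frac12\|W_2W_1-M\|^2$. Testing with the top singular pair $(u_1,v_1)$ of $M$ gives $\|W_1v_1\|^2+\|W_2^\top u_1\|^2\ge2\sigma_1$ at every minimizer, and $2\sigma_1$ is the sharpness of the balanced one.

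## 4 The Absence of Period Doubling

**Curvature on a stable orbit.** Theorem 3.1 excludes small learning rates. To exclude large ones, we bound the curvature from above. The useful point at which to measure it is the coordinatewise geometric mean of the two iterates.

**Theorem 4.1 (Two-sided localization).** *On a stable period-two orbit of a diagonal linear network, $\theta_j\theta_j'\ge0$ for all $j$. Let*

$$
K=\sum_j\theta_j\theta_j'X_jX_j^\top,\qquad R=\max_{j\text{ active}}\max\{\mu_j,\mu_j'\}.
$$

*Then $K\rho=(2/\eta)\rho$ with $\rho\neq0$, and*

$$
\frac2\eta\le\lambda_{\max}(K)<\frac{2R^2}\eta<\frac{14}\eta .
$$

*Proof sketch.* A larger eigenvalue would produce a real multiplier above one. The bound on $R$ comes from coordinate $-j$. See Appendix A.

**A criterion on the features.** The strength of the spare-neuron test is measured by

$$
\delta=\sup\bigl\{\|\nu\|:\ A(\nu)\preceq A(z)^2\text{ for some unit }z\bigr\}.
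\tag{3}
$$

For diagonal networks the constraint reads $|\langle X_j,\nu\rangle|\le\langle X_j,z\rangle^2$ for all $j$. A feature nearly orthogonal to $z$ makes it restrictive. Such a feature feels the mean residual to first order, while the oscillation damps it only to second order.

**Theorem 4.2 (Deterministic criterion).** *Suppose $X$ has unit columns and*

$$
\sqrt n\,\|X\|_{\rm op}\,\delta\le\tfrac19 .
\tag{4}
$$

*Then for every $y\in\mathbb R^n$ we have $\Lambda_2\le\Lambda_1/9$, and for every $\eta>0$ all period-two orbits are unstable.*

*Proof sketch.* The test forces $\eta\delta\|F(m)\|\ge1$, while Theorem 4.1 gives $\eta\|F(m)\|<9\sqrt n\|X\|_{\rm op}$. See Appendix A.

A constant overparameterization ratio is enough for (4).

**Theorem 4.3 (No stable period-two orbit).** *There are absolute constants $C,c>0$ with the following property. Let $n\ge2$ and $N\ge Cn$, and let the columns of $X$ be independent and uniform on the unit sphere of $\mathbb R^n$. With probability at least $1-4e^{-c\sqrt{nN}}$, for every $y\in\mathbb R^n$ and every $\eta>0$:*

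*(i) Every period-two orbit of gradient descent is unstable.*

*(ii) The initializations that converge to a period-two orbit form a null set.*

*Proof sketch.* Uniformly in $z$, there are suitably placed features almost orthogonal to $z$. See Appendix B.

Randomness is not essential. With two samples and $N\ge800$ features $X_j=(\cos(\pi j/N),\sin(\pi j/N))$, condition (4) also holds (Appendix B).

## 5 Matrix Sensing and Longer Periods

**Noncommuting data.** Proposition 2.1 does not require the matrices $A_i$ to commute. It leads to the same conclusion for overparameterized matrix sensing, under a bound on the residual.

**Theorem 5.1 (Matrix sensing).** *Let $A_1,\dots,A_n$ be independent GOE matrices with off-diagonal variance $1/p$, and let $p\to\infty$ with $n/p\to\alpha\in(0,\infty)$. With probability tending to one, the following holds for all $y$, $\eta$ and $h$. Every wide period-two orbit with $\eta\|A(r)\|_{\rm op}\le1$ and $\eta\|A(r')\|_{\rm op}\le1$ is unstable.*

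*Proof sketch.* The small eigenvalues of $A(z)$ replace the nearly orthogonal features, and $\delta\to0$. See Appendix C.

**Longer periods.** The residuals of an orbit of period $k$ fluctuate in at most $k-1$ dimensions. For $k\le n$, some direction is left undamped.

**Theorem 5.2 (No short cycles).** *For each $n\ge2$ there is $\varepsilon_n>0$ with the following property. Suppose the signed columns $\pm X_j$ are unit vectors forming an $\varepsilon_n$-net of the sphere in $\mathbb R^n$. Then for all $y$ and $\eta$, every orbit of the diagonal network with least period $2\le k\le n$, and with $L\le1/(8\eta^2)$ along the orbit, is unstable.*

*Proof sketch.* The test forces $\eta\|\theta\|^2\ge1/(150\varepsilon_n)$ somewhere on the orbit. A trace computation bounds the same quantity in terms of $n$ alone. See Appendix D.

## 6 Conclusion

The directions added by overparameterization can decide the stability of a period-two orbit. In diagonal networks they place its threshold at $2/\Lambda_2$, while the last minimum loses stability at $2/\Lambda_1$. Stable period doubling at the edge thus requires a minimax equality. With enough random features the equality fails, and no learning rate restores a stable period-two orbit.

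**Limitations and future directions.** We do not determine what replaces these orbits. For $\eta>2/\Lambda_1$, our results allow longer cycles, aperiodic motion and divergence, and they do not exclude long stretches of approximate period-two behavior. The constants are not optimized, and $\varepsilon_n$ is not explicit. We do not know whether the residual bounds in Section 5 can be removed. ReLU networks also have spare neurons, but their edge coupling is not quadratic and needs a different argument.

## References

- G. Ben Arous and A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. *Probab. Theory Related Fields*, 1997.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.
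- L. Chen and J. Bruna. Beyond the edge of stability via two-step gradient updates. *ICML*, 2023.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter and J. Lee. Understanding optimization in deep learning with central flows. *ICLR*, 2025.
- M. Even, S. Pesme, S. Gunasekar and N. Flammarion. (S)GD over diagonal linear networks: implicit regularisation, large stepsizes and edge of stability. arXiv:2302.08982, 2023.
- E. Gan. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551, 2026.
- A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar and Q. Qu. Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531, 2025.
- B. Haeffele and R. Vidal. Global optimality in neural network training. *CVPR*, 2017.
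- M. Journée, F. Bach, P.-A. Absil and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 2010.
- J. Lee, M. Simchowitz, M. Jordan and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.
- L. E. MacDonald and R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.
- J. Moon. State-dependent Lyapunov analysis of rank-1 matrix factorization. arXiv:2604.26993, 2026.
- R. Mulayoff and S. Stich. On the stability of nonlinear dynamics in GD and SGD: beyond quadratic potentials. 2026.
- M. S. Nacson, K. Ravichandran, N. Srebro and D. Soudry. Implicit bias of the step size in linear diagonal neural networks. *ICML*, 2022.
- E. Regis. Variational structure at the edge of stability. arXiv:2608.21660, 2026.
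- E. Regis and S. Chewi. Unifying central flow, rod flow, and the edge coupling. arXiv:2611.08358, 2026.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

## A Proofs from the Main Text

We begin with two lemmas. The deformation in the first is that of Regis (2026), adapted to allow neutral multipliers.

**Lemma A.1 (Inertia).** *Let $P,P'$ be symmetric $d\times d$ matrices such that $P'P$ has no real eigenvalue above one. Put*

$$
\mathcal B_s(P,P')=\begin{pmatrix}-P&sI\\ sI&-P'\end{pmatrix}.
$$

*(i) The matrix $\mathcal B_1(P,P')$ has at most $d$ negative eigenvalues.*

*(ii) Suppose $P=Q-\eta B^\top B$ and $P'=Q'-\eta B'^\top B'$, and let $\mathbf B=\operatorname{diag}(B,B')$. For every $s>\max\{1,\|Q\|_{\rm op},\|Q'\|_{\rm op}\}$,*

$$
I+\eta\,\mathbf B\,\mathcal B_s(Q,Q')^{-1}\mathbf B^\top\succ0 .
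\tag{5}
$$

*Proof.* For $s>1$, a nonzero kernel vector $(x,x')$ of $\mathcal B_s(P,P')$ would have $x\ne0$ and $P'Px=s^2x$. So this matrix is invertible for all $s>1$. It has $d$ eigenvalues of each sign for large $s$, and hence for all $s>1$. Letting $s\downarrow1$ proves (i).

In the range of (ii), $\mathcal B_s(Q,Q')$ is invertible and $\mathcal B_s(P,P')=\mathcal B_s(Q,Q')+\eta\mathbf B^\top\mathbf B$. The symmetric matrix in (5) thus has determinant $\det\mathcal B_s(P,P')/\det\mathcal B_s(Q,Q')\ne0$. It tends to $I$ as $s\to\infty$, so it is positive definite throughout the range. ∎

**Lemma A.2 (Balance identities).** *Every period-two orbit of a quadratic network satisfies*

$$
\|\rho\|^2=-\langle m,A(\bar r)m\rangle,
\tag{6}
$$

$$
\|\rho\|^2=\tfrac2\eta\|a\|^2-\langle a,A(\bar r)a\rangle,
\tag{7}
$$

$$
-2\langle y,\bar r\rangle=\|\rho\|^2+2\|\bar r\|^2-\langle a,A(\bar r)a\rangle .
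\tag{8}
$$

*Proof.* The orbit equations are $A(r)W=2a/\eta$ and $A(r')W'=-2a/\eta$. Their half-sum and half-difference are

$$
A(\bar r)m+A(\rho)a=0,\qquad A(\bar r)a+A(\rho)m=\tfrac2\eta a .
$$

Expanding $F(m\pm a)$ gives $\rho_i=\langle m,A_ia\rangle$ and $\bar r+y=F(m)+F(a)$. In particular, $\|\rho\|^2=\langle m,A(\rho)a\rangle$. Pairing the two displayed equations with $m$ and $a$, respectively, gives (6) and (7). Pairing $\bar r+y=F(m)+F(a)$ with $2\bar r$ and using (6) gives (8). ∎

**Proof of Proposition 2.1.** Let $T=(I-\eta A(r'))(I-\eta A(r))$. We first show that $T$ has spectral radius at most one.

If $\operatorname{rank}W<h$, choose $e\ne0$ with $We=0$. Then $W'e=0$, and both $J_W$ and $J_{W'}$ annihilate every perturbation $xe^\top$. Since

$$
\nabla^2L(W)\Delta=A(r)\Delta+J_W^\top J_W\Delta,
$$

the return Jacobian maps $xe^\top$ to $(Tx)e^\top$. Stability gives the claim. In the remaining case $W$ has rank $p$, and $TW=W$ gives $T=I$.

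The form (1) has matrix $\frac1{2\eta}\mathcal B_1(I-\eta A(r),I-\eta A(r'))$. By Lemma A.1(i), it has at most $p$ negative directions. At $(x,x')=(\xi+\zeta,\xi-\zeta)$ it equals

$$
\langle\xi,A(\bar r)\xi\rangle+2\langle\zeta,A(\rho)\xi\rangle-\bigl\langle\zeta,(\tfrac2\eta I-A(\bar r))\zeta\bigr\rangle .
$$

The $\zeta$ block is negative definite. Hence its Schur complement satisfies

$$
A(\bar r)+A(\rho)\bigl(\tfrac2\eta I-A(\bar r)\bigr)^{-1}A(\rho)\succeq0 .
$$

The inverse is at most $(2/\eta-\gamma)^{-1}I$, which proves (2). ∎

**Proof of Theorem 2.2.** We have $\gamma\le\|A\|\|\bar r\|$ and $L(W)+L(W')=\|\bar r\|^2+\|\rho\|^2$. If $\gamma\ge1/\eta$, the claimed lower bound is therefore nonpositive.

Otherwise set $\kappa=2/\eta-\gamma>1/\eta$. By (7), $\|\rho\|^2\ge\kappa\|a\|^2>0$, and so $\langle a,A(\bar r)a\rangle\le\gamma\|\rho\|^2/\kappa$. Every $W_*\in\mathcal M$ satisfies $\langle W_*,A(\bar r)W_*\rangle=2\langle y,\bar r\rangle$. By (2) and (8),

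$$
\|A(\rho)W_*\|^2\ge-2\kappa\langle y,\bar r\rangle\ge(\kappa-\gamma)\|\rho\|^2+2\kappa\|\bar r\|^2 .
$$

Taking $z=\rho/\|\rho\|$ and completing the square,

$$
\Lambda_2\ge\frac2\eta-2\|A\|\|\bar r\|+\frac{2\|\bar r\|^2}{\eta\|\rho\|^2}\ge\frac2\eta-\frac\eta2\|A\|^2\|\rho\|^2 .
$$

This implies the claim. ∎

**Proof of Theorem 3.1.** *(i)* At a stable fixed point, $\langle X_j,r\rangle=0$ for active $j$. For inactive $j$, the eigenvalue $1-\eta\langle X_j,r\rangle$ is at most one. Thus $\langle X_j,r\rangle\ge0$ for both signs of $j$, which gives $X^\top r=0$. Since $r\in\operatorname{range}X$, we get $r=0$. A global minimizer is stable exactly when its sharpness is at most $2/\eta$, and the minimum $\Lambda_1$ is attained.

*(ii), necessity.* Put $g_j=\langle X_j,\bar r\rangle$ and $q_j=\langle X_j,\rho\rangle$. Then

$$
\tau_j=(1-\eta g_j)^2-\eta^2q_j^2,\qquad \tau_{-j}-\tau_j=4\eta g_j .
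\tag{9}
$$

The two inequalities $\tau_{\pm j}\le1$ give

$$
|g_j|\le\tfrac\eta2q_j^2 .
\tag{10}
$$

For active $j$ we have $\tau_j=1\ge\tau_{-j}$, so $g_j\le0$. Therefore $\langle a,A(\bar r)a\rangle\le0$. Now (7) gives $\rho\ne0$, and (6) gives $\bar r\ne0$. For every minimizer $\theta_*$, equations (10) and (8) yield

$$
\tfrac\eta2\|A(\rho)\theta_*\|^2\ge-\sum_j\theta_{*,j}^2g_j=-2\langle y,\bar r\rangle\ge\|\rho\|^2+2\|\bar r\|^2 .
$$

Hence $\eta\Lambda_2\ge2+4\|\bar r\|^2/\|\rho\|^2>2$.

*(ii), sufficiency.* Treat $(\bar r,\rho)\in\mathbb R^{2n}$ as free variables, with $g_j,q_j$ as above. Set

$$
s_j=\sqrt{1+\eta^2q_j^2},\qquad c_j=s_j-1+\eta g_j,\qquad D=-\|\bar r\|^2-\|\rho\|^2-2\langle y,\bar r\rangle .
$$

The function $D$ attains its maximum on the nonempty closed set $\mathcal C=\{c_j\ge0\text{ for all }j\}$.

We claim that this maximum is positive. Linear programming duality gives

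$$
\Lambda_2=\max\bigl\{2\langle y,\nu\rangle:\ \|z\|=1,\ |\langle X_j,\nu\rangle|\le\langle X_j,z\rangle^2\text{ for all }j\bigr\}.
\tag{11}
$$

Take an optimal pair $(z,\nu)$ and a number $b$ with $1/\Lambda_2<b<\eta/2$. For small $t>0$, the point $(\bar r,\rho)=(-bt^2\nu,tz)$ lies in $\mathcal C$, because

$$
c_j\ge\sqrt{1+\eta^2t^2\langle X_j,z\rangle^2}-1-\eta bt^2\langle X_j,z\rangle^2\ge0 .
$$

At this point $D=(b\Lambda_2-1)t^2-O(t^4)>0$, proving the claim.

Fix a maximizer. Each $c_j$ is convex, so linearizing the constraints there gives a polyhedron contained in $\mathcal C$. The same point maximizes $D$ on this polyhedron. Hence there are multipliers $\omega_j\ge0$ with $\omega_jc_j=0$ and $\nabla D+\sum_j\omega_j\nabla c_j=0$. With $\pi_j=\eta\omega_j/s_j$, these equations read

$$
\bar r+y=\tfrac12\sum_j\pi_js_jX_j,\qquad \rho=\tfrac\eta2\sum_j\pi_jq_jX_j .
$$

Let $r=\bar r+\rho$ and $r'=\bar r-\rho$. If $\pi_j>0$, then $c_j=0$, so $\mu_j=s_j-\eta q_j$ and $\mu_j'=s_j+\eta q_j$. These numbers are positive and have product one. For such $j$ define

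$$
\theta_j=\sqrt{\pi_j\mu_j'},\qquad\theta_j'=\sqrt{\pi_j\mu_j},
$$

and set the other coordinates to zero. Then $F(\theta)=y+r$ and $F(\theta')=y+r'$. Moreover $\theta_j'=\mu_j\theta_j$ and $\theta_j=\mu_j'\theta_j'$. Thus gradient descent exchanges $\theta$ and $\theta'$.

The constraints $c_{\pm j}\ge0$ say that $1+\eta|g_j|\le s_j$, so $\tau_j\le1$ by (9). If $\rho$ were zero, they would give $X^\top\bar r=0$ and hence $D\le0$. So $\rho\ne0$ and $\theta\ne\theta'$. ∎

**Proof of Corollary 3.2.** We follow the strategy of Lee et al. (2016), with a check that covers every learning rate. Let $f$ be the gradient-descent map. Choose $\beta$ with $X\beta=y$, and a complex point with $\theta_{\pm j}^2=\pm\beta_j$ for $1\le j\le N$. At this point $r=0$ and $J_\theta J_\theta^\top=0$, so

$$
\det Df=\det(I-\eta J_\theta J_\theta^\top)=1 .
$$

The polynomial $\det Df$ is thus nonzero. It follows that $f$ is a local diffeomorphism outside a null set, and that preimages of null sets are null.

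At an unstable fixed point of $f^2$, split the space as $E_u\oplus E_c$, where $E_u$ corresponds to the multipliers of modulus greater than one. In adapted norms, the derivative expands $E_u$ by at least $b$ and $E_c$ by at most $b'$, with $1<b'<b$. On a small closed ball, differences of points satisfying $\|\Delta_u\|\ge\|\Delta_c\|$ retain this property under $f^2$, and $\|\Delta_u\|$ grows by a factor of at least $b'$.

The closed set of points that stay in the ball forever therefore meets each translate of $E_u$ at most once. It is null by Fubini's theorem. The interiors of countably many such balls cover all unstable fixed points of $f^2$. Taking all iterated preimages of these null sets proves the first assertion. The second follows from Theorem 3.1. ∎

**Proof of Theorem 4.1.** For active $j$, equation (9) and $|\tau_{-j}|\le1$ give $-\frac12\le\eta g_j\le0$. Consequently

$$
\mu_j\mu_j'=1,\qquad 2\le\mu_j+\mu_j'\le3 .
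\tag{12}
$$

Both factors are positive, so $\pi_j=\theta_j\theta_j'>0$. Also $1<R\le(3+\sqrt5)/2$, which gives $2R^2<14$.

We showed above that $\rho\ne0$. Since $\theta_j^2-\theta_j'^2=\pi_j(\mu_j'-\mu_j)=2\eta\pi_jq_j$,

$$
\rho=\tfrac14\sum_j(\theta_j^2-\theta_j'^2)X_j=\tfrac\eta2K\rho .
$$

It remains to prove the upper bound. Sign changes of coordinates preserve $L$, so we may take the active coordinates positive. Their span is invariant under both one-step Jacobians, and we restrict to it. Let $M=\operatorname{diag}(\mu_j)$, and let $J$ have columns $\sqrt{\pi_j}X_j$. Then $K=JJ^\top$, $J_\theta=JM^{-1/2}$ and $J_{\theta'}=JM^{1/2}$. With $B=JM^{-1}$ and $B'=JM$, the one-step Jacobians are

$$
M^{1/2}(I-\eta B^\top B)M^{1/2},\qquad M^{-1/2}(I-\eta B'^\top B')M^{-1/2}.
$$

The return Jacobian is thus similar to $(I-\eta B'^\top B')(I-\eta B^\top B)$. Apply Lemma A.1(ii) with $Q=Q'=I$, for which

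$$
\mathcal B_s(I,I)^{-1}=\frac1{s^2-1}\begin{pmatrix}I&sI\\ sI&I\end{pmatrix}.
$$

Test (5) on $(z,-z)$, where $z$ is a unit eigenvector of $K$ for $\lambda=\lambda_{\max}(K)$. Since $BB'^\top=K$,

$$
\begin{aligned}
0&<2(s^2-1)+\eta\bigl(\|B^\top z\|^2+\|B'^\top z\|^2-2s\lambda\bigr)\\
&\le2(s^2-1)+\eta\lambda\,(R^2+R^{-2}-2s).
\end{aligned}
$$

At $s=R^2$ this gives $\eta\lambda<2R^2$. ∎

**Proof of Theorem 4.2.** Finiteness of $\delta$ implies that $X$ has full row rank. For unit columns and weights $b_j\ge0$,

$$
\|b\|^2\le\operatorname{tr}\Bigl[\Bigl(\sum_{j=1}^Nb_jX_jX_j^\top\Bigr)^2\Bigr]\le n\,\lambda_{\max}\Bigl(\sum_{j=1}^Nb_jX_jX_j^\top\Bigr)^2 .
\tag{13}
$$

Taking $b_j=2|\beta_j|$ at a flattest minimizer gives $2\|y\|\le\sqrt n\|X\|_{\rm op}\Lambda_1$. By (11), $\Lambda_2\le2\delta\|y\|\le\Lambda_1/9$.

Now suppose that a stable period-two orbit exists. By (10), $\|\bar r\|\le\frac\eta2\delta\|\rho\|^2$. Identity (6) says that $\|\rho\|^2=-2\langle F(m),\bar r\rangle$. Since $\rho\ne0$, we obtain

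$$
\eta\delta\|F(m)\|\ge1 .
$$

By (12), $m_j^2=\frac14\pi_j(\mu_j+\mu_j'+2)\le\frac54\pi_j$. Apply (13) with $b_j=\pi_j+\pi_{-j}$, and then Theorem 4.1:

$$
\|F(m)\|\le\tfrac58\|X\|_{\rm op}\|b\|\le\tfrac58\|X\|_{\rm op}\frac{14\sqrt n}\eta<\frac{9\sqrt n\|X\|_{\rm op}}\eta .
$$

The last two displays contradict (4). ∎

## B Random Features

We use two standard results.

- **The net theorem** (Blumer et al., 1989). Consider a family of sets, each of probability at least $\epsilon$, that induces at most $\Pi$ subsets on any $2N$ points. If $N\epsilon\ge8$, then $N$ independent samples meet every member, except with probability at most $2\Pi\,2^{-\epsilon N/2}$. The required measurability holds for the semialgebraic family below.
- **The operator norm bound** (Vershynin, 2012, Theorem 5.39). For independent uniform unit columns, $\sqrt n\|X\|_{\rm op}\le\sqrt N+C_0\sqrt n+t$, except with probability at most $2e^{-c_0t^2}$.

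**Proof of Theorem 4.3.** For orthonormal $z,\omega$ and $t>0$, define

$$
\mathcal R_t(z,\omega)=\bigl\{x:\ 0<\langle x,z\rangle\le t,\ \ \langle x,\omega\rangle\ge\langle x,z\rangle\bigr\}.
$$

We claim that $\delta\le t$ whenever each of these regions contains a signed column. Let $(z,\nu)$ be feasible in (3). After changing the sign of $z$ if necessary, write $\nu=bz+b'\omega$ with $b,b'\ge0$. A column in $\mathcal R_t(z,\omega)$ gives

$$
\|\nu\|\langle X_j,z\rangle\le(b+b')\langle X_j,z\rangle\le\langle X_j,\nu\rangle\le\langle X_j,z\rangle^2 .
$$

Thus $\|\nu\|\le t$, as claimed.

Take $\epsilon=\frac1{18}\sqrt{n/N}$ and $t=\epsilon/\sqrt n$. Represent a column as $\xi/\|\xi\|$, with $\xi$ standard Gaussian in a basis beginning with $z,\omega$. It lies in $\mathcal R_t(z,\omega)$ whenever

$$
0<\xi_1\le\epsilon/2,\qquad\xi_2\ge1,\qquad\sum_{i\ge3}\xi_i^2\ge(n-2)/4 .
$$

These events are independent. The last has probability at least $3/16$ by the Paley–Zygmund inequality, and is certain when $n=2$. Each region therefore has probability at least $c_1\epsilon$, with $c_1$ absolute.

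The regions are intersections of three halfspaces. By Sauer's lemma and the net theorem, the probability that one of them contains no column is at most

$$
2\Bigl(\frac{2eN}{n+1}\Bigr)^{3(n+1)}2^{-c_1\sqrt{nN}/36}\le2e^{-c\sqrt{nN}},
$$

once $N/n$ exceeds an absolute constant. In the same range, $\sqrt n\|X\|_{\rm op}\le2\sqrt N$ except with probability $2e^{-cN}$. Outside these two events,

$$
\sqrt n\|X\|_{\rm op}\,\delta\le2\sqrt N\,t=\tfrac19 .
$$

Theorem 4.2 and Corollary 3.2 complete the proof. ∎

For the equally spaced planar features, $XX^\top=\frac N2I$. Every region with $t=\sin(\pi/N)$ contains a signed column when $N\ge4$. The left side of (4) is then at most $\pi/\sqrt N$, which is below $1/9$ for $N\ge800$.

## C Matrix Sensing

We use the following consequence of Ben Arous and Guionnet (1997). For each $\epsilon>0$ and large $p$, the spectral distribution of a $p\times p$ GOE matrix is within Kolmogorov distance $\epsilon$ of the semicircle law on $[-2,2]$, except with probability $e^{-c_\epsilon p^2}$.

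**Lemma C.1.** *In the setting of Theorem 5.1, let $S=\frac1n\sum_iA_i^2$ and fix $t\in(0,1]$. There is a constant $C_\alpha$, independent of $t$, such that with probability tending to one,*

$$
\|A\|\le C_\alpha,\qquad\tfrac45I\preceq S\preceq\tfrac65I,\qquad\delta\le t .
$$

*Proof.* For a fixed unit $z$, the matrix $A(z)$ is GOE, and $\Pr(\|A(z)\|_{\rm op}>3+s)\le2e^{-ps^2/4}$. A $\frac12$-net with at most $5^n$ points gives the first bound.

For a fixed unit $x$, the variable $np\langle x,Sx\rangle$ is distributed as $\chi^2_{n(p-1)}+2\chi_n^2$. So $|\langle x,Sx\rangle-1|\le\frac1{10}$ except with probability $e^{-cnp}$. A $\frac14$-net with at most $9^p$ points gives the second bound.

For the third, fix a unit $z$ and a vector $\nu$ of norm $t$. Write $\nu=bz+b'\omega$, with $\omega\perp z$ a unit vector and $b'\ge0$. Then $Z=A(z)$ and $Y=A(\omega)$ are independent GOE matrices, and

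$$
A(z)^2-A(\nu)=\bigl(Z-\tfrac b2I\bigr)^2-\tfrac{b^2}4I-b'Y .
$$

Let $E$ be the spectral subspace of $Z$ for the interval with center $b/2$ and radius $t/4$. The semicircle density exceeds $0.27$ on $[-1,1]$. Hence $k=\dim E\ge tp/8$, except with probability $e^{-c_tp^2}$.

Given $Z$, the compression of $Y$ to $E$ is $\sqrt{k/p}$ times a $k\times k$ GOE matrix. With an exceptional probability of the same form, its top eigenvalue is at least $\sqrt{k/p}\ge t/4\ge b'/4$. Therefore

$$
\lambda_{\min}\bigl(A(z)^2-A(\nu)\bigr)\le\frac{t^2}{16}-\frac{b^2+b'^2}4=-\frac{3t^2}{16}.
$$

When $\|A\|\le C_\alpha$, the left side is Lipschitz in $(z,\nu)$ with a constant independent of $p$. A union bound over a net of size $e^{O(p)}$ makes it negative for all $\|z\|=1$ and $\|\nu\|=t$. Feasibility in (3) is preserved when $\nu$ is scaled down, so $\delta\le t$. ∎

**Proof of Theorem 5.1.** Work on the event of Lemma C.1 with $t<1/(70C_\alpha)$, and suppose that an orbit as in the statement is stable. Since $\gamma\le1/\eta$, equation (7) gives $\rho\ne0$, and (2) gives $A(-\bar r)\preceq\eta A(\rho)^2$. Thus $\|\bar r\|\le\eta\delta\|\rho\|^2$. By (6),

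$$
1\le\delta\|A\|\,\eta\|m\|^2 .
\tag{14}
$$

The residual bounds imply $2\|a\|\le\min\{\|W\|,\|W'\|\}$. Hence $4\|a\|^2\le\|m\|^2+\|a\|^2$, that is, $\|a\|^2\le\|m\|^2/3$. Put $U=\langle m,Sm\rangle$ and $V=\langle a,Sa\rangle$. The bounds on $S$ give $V\le U/2$.

Apply Lemma A.1(ii) with $B=J_W$, $B'=J_{W'}$ and $s=14$. Here $Q,Q'$ are left multiplication by $I-\eta A(r)$ and $I-\eta A(r')$, and have norm at most $2$. Consequently

$$
\Bigl\|\mathcal B_{14}(Q,Q')^{-1}-\frac1{14}\begin{pmatrix}0&I\\ I&0\end{pmatrix}\Bigr\|_{\rm op}\le\frac2{14\cdot12}=\frac1{84}.
$$

Test (5) on $(e_i,-e_i)$ and average over $i=1,\dots,n$:

$$
0<2-\frac\eta7(U-V)+\frac\eta{42}(U+V)\le2-\frac{\eta U}{28}.
$$

So $\eta\|m\|^2\le\frac54\eta U<70$, contradicting (14). ∎

## D Longer Periods

**Proof of Theorem 5.2.** Suppose the signed columns form an $\varepsilon$-net with $\varepsilon\le1/150$. Let $\theta^0,\dots,\theta^{k-1}$ be a stable orbit with the stated period and loss bound. Index it cyclically so that $\|\theta^0\|$ is largest. Write its residuals as $r_i=\bar r+\rho_i$ with $\sum_i\rho_i=0$, and set

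$$
q=\sum_i\|\rho_i\|^2,\qquad t_{ij}=-\eta\langle X_j,r_i\rangle,\qquad b=\eta\|\theta^0\|^2 .
$$

The loss bound gives $|t_{ij}|\le\frac12$, so the active set is constant along the orbit.

*Step 1: balance.* Let $E=\sum_i\|\theta^{i+1}-\theta^i\|^2>0$, and let $\bar F$ be the mean of the outputs $F(\theta^i)$. Telescoping $\|\theta^i\|^2$ around the orbit gives

$$
E=4\eta\sum_i\langle F(\theta^i),r_i\rangle=4\eta\bigl(q+k\langle\bar F,\bar r\rangle\bigr).
$$

The update also gives

$$
-\eta\langle r_i,r_{i+1}-r_i\rangle=\sum_j(\theta_j^i)^2t_{ij}^2\bigl(1+\tfrac12t_{ij}\bigr)\ge\tfrac34\|\theta^{i+1}-\theta^i\|^2 .
$$

Summing over $i$, we get $\frac34E\le\frac\eta2\sum_i\|\rho_{i+1}-\rho_i\|^2\le2\eta q$. Hence $q>0$ and

$$
k\|\bar F\|\|\bar r\|\ge q/3 .
\tag{15}
$$

*Step 2: a lower bound on $b$.* Stability requires $\sum_i\log(1+t_{ij})\le0$ for every $j$. Choose the sign of $j$ so that the mean $\bar t$ of the $t_{ij}$ is nonnegative. The second derivative of $\log(1+t)$ is at least $-4$ on $[-\frac12,\frac12]$. Expanding about $\bar t$ gives

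$$
\tfrac k2\bar t\le k\log(1+\bar t)\le2\sum_i(t_{ij}-\bar t)^2 .
$$

Thus, for every $j$,

$$
k|\langle X_j,\bar r\rangle|\le4\eta\sum_i\langle X_j,\rho_i\rangle^2 .
\tag{16}
$$

Let $\hat r=\bar r/\|\bar r\|$. The vectors $\rho_i$ span at most $n-1$ dimensions, so there is a unit $e$ orthogonal to all of them with $\langle e,\hat r\rangle\ge0$. The vector $e+4\varepsilon\hat r$ has norm between $1$ and $2$. A signed column within $\varepsilon$ of its normalization satisfies

$$
\langle X_j,\hat r\rangle\ge\varepsilon,\qquad|\langle X_j,\rho_i\rangle|\le5\varepsilon\|\rho_i\| .
$$

By (16), $k\|\bar r\|\le100\varepsilon\eta q$. Combining this with (15) and $\|\bar F\|\le\frac12\|\theta^0\|^2$ gives

$$
b\ge\frac1{150\varepsilon}\ge1 .
\tag{17}
$$

*Step 3: an upper bound on $b$.* Restrict to the active coordinates, and let $Y$ be the matrix of their signed columns. Put $\Theta_i=\operatorname{diag}(\theta^i)$ and $M_i=\operatorname{diag}_j(1+t_{ij})$. The one-step Jacobian $P_i=M_i-\eta\Theta_iY^\top Y\Theta_i$ satisfies

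$$
\Theta_0\Theta_{i+1}^{-1}P_i\Theta_i\Theta_0^{-1}=I-\eta U_i^\top V_i,
\qquad U_i=Y\Theta_0M_i^{-1},\quad V_i=Y\Theta_i^2\Theta_0^{-1}.
$$

The return Jacobian is therefore

$$
T=(I-\eta U_{k-1}^\top V_{k-1})\cdots(I-\eta U_0^\top V_0).
$$

Since $T-I$ has rank at most $kn$, stability implies $|\operatorname{tr}[(T-I)^\ell]|\le kn2^\ell$ for every $\ell\ge1$.

All ratios $\theta_j^i/\theta_j^0$ lie in $[2^{-n},2^n]$. Hence $U_i,V_i$ have Frobenius norm $O_n(\|\theta^0\|)$, and $\eta U_i^\top V_i$ has nuclear norm $O_n(b)$, uniformly in $N$. Define the $n\times n$ matrices

$$
K_i=\frac{V_{i+1}U_i^\top}{\|\theta^0\|^2}=\frac{Y\Theta_i\Theta_{i+1}Y^\top}{\|\theta^0\|^2}.
$$

Expanding the product gives, for $1\le\ell\le n$,

$$
\operatorname{tr}\bigl[(T-I)^\ell\bigr]=(-b)^{k\ell}\operatorname{tr}\bigl[(K_{k-1}\cdots K_0)^\ell\bigr]+O_n(b^{k\ell-1}).
\tag{18}
$$

The matrix $S=Y\Theta_0^2Y^\top/\|\theta^0\|^2$ is positive semidefinite with trace one, and $4^{-n}S\preceq K_i\preceq4^nS$. The tuples $(S,K_0,\dots,K_{k-1})$ satisfying these conditions form a compact set. For each such tuple, every $K_i$ restricts to an invertible map of $\operatorname{range}S$, so the product is not nilpotent. By Newton's identities and compactness,

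$$
\max_{1\le\ell\le n}\Bigl|\operatorname{tr}\bigl[(K_{k-1}\cdots K_0)^\ell\bigr]\Bigr|\ge c_n>0 .
$$

Together with (18) and the bound on the traces, this gives $b\le C_n$ for a constant depending only on $n$. That contradicts (17) whenever $\varepsilon<1/(150C_n)$. ∎
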